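# The worst-case number of locally nearest singular pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a real or complex $n\times n$ pencil, we consider the problem of counting the singular pencils that are locally nearest to it in the Frobenius norm. Dopico, Noferini and Nyman observed numerically that this number grows with $n$. We prove that the largest possible number of strict local minimizers is $2^{\Theta(n^2)}$. In the closed version of the problem with prescribed right minimal index $k$, $1\le k\le n-2$, it is $(n/\kappa)^{\Theta(\kappa^2)}$, where $\kappa=\min\{k,n-1-k\}$. For large $n$, the objective function of their Riemannian method has $2^{\Omega(n^2)}$ separated local minima on an open set of inputs. Moreover, a polynomial reformulation of bounded degree that retains all the local minimizers needs $\Omega(n^2)$ variables in the worst case. The bounds are sharp up to the constants in the exponents, which we do not optimize. The proof embeds systems of quadratic matrix equations into the nearest singular pencil problem.

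**Key words.** singular matrix pencil, matrix nearness problems, local minima, minimal indices, generalized Schur form, quadratic matrix equations

**AMS subject classifications.** 15A22, 15A24, 65F99, 90C26

## 1. Introduction

Let $A$ and $B$ be real or complex $n\times n$ matrices. The pencil $A+\lambda B$ is *singular* if its determinant is the zero polynomial. In that case the associated differential-algebraic equations do not have unique solutions, so the distance to the singular pencils measures the robustness of a model. The problem of computing this distance goes back to Byers, He and Mehrmann [2]. It has been approached through differential equations [10], structured perturbations of block matrices [3], Riemannian optimization [6, 9] and alternating least squares [4]; see [17] for a survey. All these methods search locally, so it matters how many local minimizers there are.

For a matrix, there is at most one strict local minimizer of the distance to the singular matrices. Pencils behave differently. Dopico, Noferini and Nyman [6] used the generalized Schur form to recast the problem as the minimization of a function $f$ on $U(n)\times U(n)$, and they also treated the variant with a prescribed minimal index. From 100 starting points, their algorithm found on average 33.8 distinct minima for random pencils of size 10, and 70.3 for size 20 [6, Section 8.4]. They identified the growth of this number as an obstacle to global optimization. To our knowledge, no lower bound that grows with $n$ has been published. General results on critical points [7, 16] and on real varieties [14] give upper bounds, but do not say how many critical points can be minimizers.

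One might expect the answer to be $2^{O(n\log n)}$. The singular pencils are defined by only $n+1$ equations of degree $n$, and the eigenvalues in a Schur form can be ordered in only $n!$ ways. We show that the worst case is $2^{\Theta(n^2)}$, and we find the corresponding order of growth for every minimal index $1\le k\le n-2$. The lower bounds are the main contribution. They also limit how far the reformulation in [6] can be improved: among polynomial formulations of bounded degree that retain every local minimizer, its quadratic number of variables has the optimal order. These are worst-case statements, and they are not lower bounds on running time.

The paper is organized as follows. Section 2 states the problem and the main theorem, and gives an explicit example with $2^{n-1}$ local minimizers. Section 3 proves the upper bounds. In Section 4 we construct a bounded number of quadratic matrix equations whose solution set has very many components. In Section 5 we embed that set into a nearest singular pencil problem. Section 6 gives the consequences for the Riemannian method, and Section 7 concludes.

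## 2. The problem of counting local minimizers

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$; "unitary" means "orthogonal" when $\mathbb F=\mathbb R$. We write $\|\cdot\|$ for the Frobenius norm and set $\|A+\lambda B\|^2=\|A\|^2+\|B\|^2$. Let $\mathcal S_n(\mathbb F)$ be the set of singular $n\times n$ pencils over $\mathbb F$.

For unitary $Q,Z$, let $\mathcal L_j(Q,Z)$ be the linear space of pencils $S$ such that $QSZ$ is upper triangular with a zero in position $(j,j)$. Define
$$\mathcal S_n^k(\mathbb F)=\bigcup_{Q,Z}\mathcal L_{k+1}(Q,Z),\qquad 0\le k\le n-1 .$$
These sets are closed and semialgebraic, and their union is $\mathcal S_n(\mathbb F)$ [6, Lemmas 3.1, 3.2 and 6.1]. The set $\mathcal S_n^k(\mathbb C)$ is the closure of the pencils of normal rank $n-1$ with right minimal index $k$ [6, Corollary 5.6]. Transposition maps $\mathcal S_n^k(\mathbb F)$ isometrically onto $\mathcal S_n^{n-1-k}(\mathbb F)$.

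Given a pencil $P$, let $\pi_j(Q,Z)$ be its orthogonal projection onto $\mathcal L_j(Q,Z)$. The objective functions of [6] are
$$f_j(Q,Z)=\|P-\pi_j(Q,Z)\|^2,\qquad f=\min_{1\le j\le n}f_j. \tag{2.1}$$

**Problem 2.1.** Let $\mu_{\mathbb F}(n)$ be the supremum, over $n\times n$ pencils $P$ over $\mathbb F$, of the number of strict local minimizers of $S\mapsto\|P-S\|$ on $\mathcal S_n(\mathbb F)$. Define $\mu_{\mathbb F}(n,k)$ in the same way with $\mathcal S_n^k(\mathbb F)$. How fast do these numbers grow?

The cases $k=0$ and $k=n-1$ reduce to a singular value decomposition. Our main result covers all the others.

**Theorem 2.2.** *There are absolute constants $c_1,c_2>0$ such that, for $\mathbb F\in\{\mathbb R,\mathbb C\}$, $n\ge3$, $1\le k\le n-2$ and $\kappa=\min\{k,n-1-k\}$,*
$$(n/\kappa)^{c_1\kappa^2}\le\mu_{\mathbb F}(n,k)\le(n/\kappa)^{c_2\kappa^2},\qquad 2^{c_1n^2}\le\mu_{\mathbb F}(n)\le2^{c_2n^2}.$$

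We first record a standard description of $\mathcal S_n^k(\mathbb F)$.

**Lemma 2.3.** *A pencil belongs to $\mathcal S_n^k(\mathbb F)$ if and only if its two coefficients map some $(k+1)$-dimensional subspace of $\mathbb F^n$ into a common $k$-dimensional subspace.*

*Proof.* If $S\in\mathcal L_{k+1}(Q,Z)$, use the first $k+1$ columns of $Z$ and the first $k$ columns of $Q^*$.

Conversely, the subspaces give a unitarily equivalent block triangular pencil with diagonal blocks of sizes $k\times(k+1)$ and $(n-k)\times(n-k-1)$. In the first block, take a null vector of the coefficient of $\lambda$ as the first basis vector. The first column is then constant, and we rotate it onto a multiple of $e_1$. Continuing inductively makes this block upper trapezoidal. Treat the second block in the same way, after transposing it and reversing its rows and columns. The whole pencil is now upper triangular with a zero in position $(k+1,k+1)$. ∎

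A *well* of a continuous function is a compact subset of its domain containing a point where the function is smaller than at every boundary point of the subset. Boundaries are taken relative to the domain. A well contains a local minimizer in its interior, and it remains a well under uniformly small perturbations of the function.

**Lemma 2.4.** *Let $\mathcal V$ be $\mathcal S_n(\mathbb F)$ or $\mathcal S_n^k(\mathbb F)$. If the distance from $P$ has $M$ disjoint wells in $\mathcal V$, then almost every pencil near $P$ has at least $M$ strict local minimizers in $\mathcal V$.*

*Proof.* The wells persist near $P$. The set $\mathcal V$ is a finite union of smooth semialgebraic manifolds [1, Chapter 9]. For almost every pencil, the squared distance from it is a Morse function on each of them [13, Theorem 6.6]. Its critical points form a discrete semialgebraic set on each manifold, so there are finitely many. Hence there are finitely many local minimizers on $\mathcal V$, and so all of them are strict. ∎

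The next example provides the lower bound for small $\kappa$. It also shows that local minimizers can be arbitrarily poor.

**Example 2.5.** Let $\beta,\gamma\in\mathbb R^{n-1}$ have no zero entries, let $\Lambda=\operatorname{diag}(1,\dots,n-1)$, and set
$$P_\epsilon=\begin{bmatrix}\epsilon^{-2}\lambda I-\epsilon^{-1}\Lambda&\beta\\ \gamma^T&0\end{bmatrix}.$$
For $\mathcal I\subseteq\{1,\dots,n-1\}$, let $E_{\mathcal I}$ be the perturbation that annihilates $\gamma_i$ for $i\in\mathcal I$ and $\beta_i$ for $i\notin\mathcal I$. Lemma 2.3, applied to the span of $e_n$ and the $e_i$ with $i\in\mathcal I$, gives $P_\epsilon+E_{\mathcal I}\in\mathcal S_n^{|\mathcal I|}(\mathbb R)$.

Suppose that $\epsilon\to0$ along a sequence, that the pencils $P_\epsilon+\Theta_\epsilon$ are singular, and that $\Theta_\epsilon\to\Theta=E+\lambda F$. Put $\lambda=\epsilon z$ with $|z-i|=1/2$, where $i\in\{1,\dots,n-1\}$. The Schur complement of the leading block vanishes, so
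$$\epsilon^{-1}\Theta_\epsilon(\epsilon z)_{nn}=\sum_{j=1}^{n-1}\frac{(\beta_j+E_{jn})(\gamma_j+E_{nj})}{z-j}+o(1)$$
uniformly on this circle. The left-hand side is a polynomial in $z$. Integration over the circle therefore gives $(\beta_i+E_{in})(\gamma_i+E_{ni})=0$.

Fix $0<\eta<\frac12\min_i\{|\beta_i|,|\gamma_i|\}$. If $\|\Theta-E_{\mathcal I}\|=\eta$, these equations force $E$ to agree with all the nonzero entries of $E_{\mathcal I}$. Hence $\|\Theta\|^2=\|E_{\mathcal I}\|^2+\eta^2$. By compactness, for small $\epsilon$ the balls of radius $\eta$ about the pencils $P_\epsilon+E_{\mathcal I}$ cut out disjoint wells. Lemma 2.4 yields
$$\mu_{\mathbb F}(n)\ge2^{n-1},\qquad\mu_{\mathbb F}(n,k)\ge\binom{n-1}{k}. \tag{2.2}$$
If all $\beta_i=1$ and all $\gamma_i=\delta>0$, the distance to singularity is less than $\delta\sqrt n$. All but one of the $2^{n-1}$ wells lie at distance at least $1/2$.

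## 3. An upper bound

The upper bound is a Bézout count, similar to the one for quadratically constrained quadratic programs in [16].

**Proposition 3.1.** *For $1\le k\le(n-1)/2$, we have $\mu_{\mathbb F}(n,k)\le(7n/k)^{6k^2+6k+1}$. Moreover, $\mu_{\mathbb F}(n,0)\le4n+2$.*

*Proof.* Let $\mathcal M$ be the compact manifold of pairs $z=(X,U)$, where $X\in\mathbb F^{n\times(k+1)}$ and $U\in\mathbb F^{n\times k}$ each have orthonormal columns. By Lemma 2.3, $\mathcal S_n^k(\mathbb F)$ is the union of the linear spaces $\{S:(I-UU^*)SX=0\}$. The projection of $P=A+\lambda B$ onto such a space is $\pi(z)=P-(I-UU^*)PXX^*$. Its squared distance from $P$ is
$$g(z)=\|AX\|^2+\|BX\|^2-\|U^*AX\|^2-\|U^*BX\|^2 .$$

Take $M$ strict local minimizers. Each minimizes the distance on one of the linear spaces, and so has the form $\pi(z)$. The preimages under $\pi$ of small closed balls about them are $M$ disjoint wells of $g$. For almost every linear function $\ell$, the function $g+\ell$ is Morse on $\mathcal M$ [11, Chapter 1, §7]. If $\ell$ is also small, it has at least $M$ nondegenerate critical points.

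Let $\mathbb F=\mathbb C$, and view $z$ as a vector in $\mathbb R^v$ with $v=2n(2k+1)$. The manifold is defined by $s_1=(k+1)^2+k^2$ quadratic equations $q_i(z)=0$ with independent gradients. Using the real and imaginary parts of the entries of $U^*AX$ and $U^*BX$, write
$$g+\ell=q_0-\sum_{i=s_1+1}^{s}q_i^2,\qquad s=6k^2+6k+1,$$
where all the $q_i$ have degree at most two. Every critical point gives a solution $(z,w)$ of
$$\nabla q_0=2\sum_{i=1}^sw_i\nabla q_i,\qquad q_i=0\ \ (1\le i\le s_1),\qquad q_i=w_i\ \ (i>s_1).$$
Eliminating the $w_i$ with $i>s_1$ leaves the Lagrange system, whose Jacobian is nonsingular at a nondegenerate critical point. Thus we have $M$ solutions that are isolated in $\mathbb C^v\times\mathbb C^s$.

There are $v$ equations of bidegree at most $(1,1)$ in $(z,w)$, and $s$ of bidegree at most $(2,1)$. By the multihomogeneous Bézout theorem [15], $M$ is at most the coefficient of $x^vy^s$ in $(x+y)^v(2x+y)^s$. Hence
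$$M\le2^s\binom{v+s}{s}\le\bigl(2e(1+v/s)\bigr)^s.$$
For $k=0$ the first bound equals $4n+2$. For $k\ge1$, use $v/s\le2n/(3k)$ and $1\le n/(2k)$. For $\mathbb F=\mathbb R$, both $v$ and $s$ are smaller, and so is the first bound. ∎

## 4. Quadratic matrix equations with many solutions

### 4.1. A matrix map of large degree

A generic one-sided equation $A_2J^2+A_1J+A_0=0$ in a $q\times q$ unknown has only $\binom{2q}{q}$ solutions; see [5]. We show that sixteen two-sided terms suffice to produce $2^{q^2/2}$ solutions. The tool is a structured version of the usual generic projection argument. Throughout this section, $q\ge2$ is even.

**Lemma 4.1.** *Let $\mathcal C\subset\mathbb C^{q\times q}$ be a Zariski closed cone of dimension at most $q^2/2$. There are $A\in\mathbb C^{(q/2)\times8q}$ and $B\in\mathbb C^{8q\times q}$ such that $A(I_8\otimes J)B\ne0$ for all nonzero $J\in\mathcal C$.*

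*Proof.* Fix $J$ of rank $r\ge1$, and take a full-rank factorization $I_8\otimes J=GG'$ with inner dimension $R=8r$. The linear map $(A,B)\mapsto(A',B')=(AG,G'B)$ is surjective. The pairs with $\operatorname{rank}B'=j$ and $A'B'=0$ therefore form a set of codimension
$$\theta=(R-j)(q-j)+jq/2 .$$
If $R-j\ge q/2$, then $\theta\ge q^2/2$. Otherwise,
$$\theta\ge\max\{(R-j)q,\ jq/2\}\ge Rq/4=2rq .$$

The matrices of rank $r$ in $\mathcal C$, taken up to a scalar factor, form a set of dimension less than $\min\{q^2/2,2rq\}$. Consequently, the triples $([J],A,B)$ with $0\ne J\in\mathcal C$ and $A(I_8\otimes J)B=0$ form a set of smaller dimension than the space of pairs $(A,B)$. Its projection onto that space is not surjective. ∎

**Lemma 4.2.** *There are $A_s,B_s\in\mathbb C^{q\times q}$ such that the map*
$$\Phi(J)=\sum_{s=1}^{8}A_sJB_s+\sum_{s=9}^{16}A_sJ^2B_s \tag{4.1}$$
*has the following property. For every $t\ge1$ and almost every $C$, the equation $\Phi^t(J)=C$ has exactly $2^{tq^2/2}$ solutions, where $\Phi^t$ is the $t$-th iterate.*

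*Proof.* A square-zero matrix of rank $r$ is specified by its range and by a map from the quotient onto the range. These matrices have dimension $2r(q-r)$, so the cone $\{J:J^2=0\}$ has dimension $q^2/2$.

Let $\Lambda_1$ be the linear map given by Lemma 4.1 for this cone. Its kernel meets the cone only at zero, so $\dim\ker\Lambda_1\le q^2/2$. We may thus apply Lemma 4.1 to the Zariski closure of $\{J^2:J\in\ker\Lambda_1\}$, and obtain a second map $\Lambda_2$. Set
$$\Phi(J)=\begin{bmatrix}\Lambda_1(J)\\ \Lambda_2(J^2)\end{bmatrix}.$$
This map has the form (4.1). If $\Phi(J)=0$, then $J^2=0$ by the choice of $\Lambda_2$, and then $J=0$ by the choice of $\Lambda_1$.

Thus $\Phi(J)=C$ consists of $q^2/2$ linear and $q^2/2$ quadratic equations, with no solutions at infinity. By Bézout's theorem, it has $2^{q^2/2}$ solutions counted with multiplicity, for every $C$. Almost every $C$ is a regular value of $\Phi^t$. For such a $C$, the chain rule shows that all the solutions are simple at each of the $t$ stages. ∎

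### 4.2. Reformulating the equations

We need systems of the special form
$$X^*X=I_m,\qquad X^*H_iX=C_i\quad(1\le i\le d),\qquad X\in\mathbb C^{N\times m}. \tag{4.2}$$
Reducing polynomial equations to quadratic ones by naming intermediate results is standard. Here we must also keep the number $d$ of matrix equations bounded.

**Proposition 4.3.** *Let $m$ be a positive multiple of $4$, let $t\ge1$, and put $d=144$ and $M=2^{tm^2/8}$. There are real matrices $H_i,C_i$, with $N\le256^tm$, such that the solution set of (4.2) is a disjoint union of compact sets $\mathcal X_1,\dots,\mathcal X_M$. Each contains a real matrix, and $\operatorname{rank}(X-X')\ge2$ whenever $X$ and $X'$ lie in different sets.*

*Proof.* Let $q=m/2$, and choose $\Phi$ and $C$ so that $\Phi^t(J)=C$ has $M$ solutions. Let $\Gamma$ be the $q\times q$ nilpotent Jordan block.

*Step 1: a program.* Starting from $Y_0=I$ and $Y_1=J$, we create $q\times q$ blocks by instructions of two types:

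- (a) $Y_a=\sum_bK_{ab}Y_b$, with constant matrices $K_{ab}$;
- (b) $Y_a=Y_bY_j$, where $Y_j$ is one of the 35 *multipliers* $J$, $A_s$, $B_s$, $\Gamma$, $\Gamma^T$.

First create the 34 constant multipliers by (a). Let $\nu_t$ be the number of instructions needed to multiply a given block on the right by $\Phi^t(J)$. Evaluating (4.1) at $\Phi^{t-1}(J)$ takes 24 multiplications by $\Phi^{t-1}(J)$, 32 multiplications by constants, and one sum. Hence $\nu_0=1$ and $\nu_t\le24\nu_{t-1}+33\le57^t$.

Create $Y_0\Phi^t(J)$, $J\Gamma$ and $J\Gamma^T$. Require the first of these blocks to equal $CY_0$, which is one more relation of type (a).

*Step 2: merging the relations.* The relations of type (a) are equivalent to one equation $\sum R^*R=0$, where $R$ runs over their residuals. For each multiplier $Y_j$, introduce three more blocks $U_1,U_2,U_3$ and the four equations
$$Y_0^*U_1=\sum Y_b^*Y_b,\qquad Y_0^*U_2=\sum Y_b^*Y_a,\qquad Y_0^*U_3=U_1^*Y_j,$$
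$$\sum Y_a^*Y_a-U_2^*Y_j-Y_j^*U_2+Y_j^*U_3=0.$$
The sums run over the instructions $Y_a=Y_bY_j$ with this multiplier. When $Y_0=I$, the first three equations define the new blocks. The last then reads $\sum(Y_a-Y_bY_j)^*(Y_a-Y_bY_j)=0$.

Stack all the blocks into a tall matrix $Y$. We have 141 equations of the form $Y^*KY=0$, and they have exactly $M$ solutions with $Y_0=I$.

*Step 3: normalization.* Replace $Y_0=I$ by $Y_0^*Y_0=I$ and $Y_0^*\Gamma Y_0=\Gamma$. A unitary matrix commuting with $\Gamma$ is scalar. The solutions are therefore the previous ones multiplied by scalars $\omega$ with $|\omega|=1$, and they form $M$ disjoint circles.

Choose $\alpha$ larger than the norm of every solution. Append one more block to $Y$, divide by $\alpha$, call the result $X$, and impose $X^*X=I$. We obtain a complex system of the form (4.2) with $q$ columns and $d=143$. Its solution set has $M$ disjoint nonempty compact pieces, one above each circle. The number of blocks is at most $144+57^t\le256^t$.

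Consider solutions in different pieces, with parameters $(\omega,J)$ and $(\omega',J')$. If $\omega\ne\omega'$, their top blocks differ by a matrix of rank $q$. If $\omega=\omega'$, their difference contains nonzero multiples of $J-J'$, $(J-J')\Gamma$ and $(J-J')\Gamma^T$. It has rank at least two, because $\Gamma$ and $\Gamma^T$ have no common left eigenvector.

*Step 4: real coefficients.* For a complex matrix $K$, put
$$K^\sharp=\begin{bmatrix}\operatorname{Re}K&-\operatorname{Im}K\\ \operatorname{Im}K&\operatorname{Re}K\end{bmatrix}.$$
Unitary changes of basis, depending only on the sizes, turn $K^\sharp$ into $K\oplus\overline K$. Replace each $H_i,C_i$ by $H_i^\sharp,C_i^\sharp$, double the dimensions of $X$, and add the equation $X^*(\mathrm iI)^\sharp X=(\mathrm iI)^\sharp$.

In the new bases, this equation reads $X^*(I\oplus-I)X=I\oplus-I$. Together with $X^*X=I$, it forces $X=X_+\oplus\overline{X_-}$. The remaining equations say that $X_+$ and $X_-$ solve the system of Step 3. Define $\mathcal X_j$ by requiring $X_+$ to lie in the $j$-th piece. This set contains the real matrices $X_+^\sharp$, and the rank property is inherited. ∎

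## 5. From matrix equations to nearest singular pencils

Fix a system (4.2) with real coefficients, $d\ge1$, and nonempty solution set $\mathcal X$. We first realize $\mathcal X$ as the exact set of minimizers of a structured nearness problem. We then linearize and remove the structure.

### 5.1. A structured nearness problem

As in the Weyl function approach of [12], singularity will correspond to the vanishing of a scalar rational function. Two scalar consequences of this condition, combined with a bound on the norm of the perturbation, will force all the matrix equations (4.2).

Put $h=2d+1$, $H_0=I_N$, $C_0=I_m$, $H_{-i}=H_i^T$ and $C_{-i}=C_i^T$. Define
$$H(\lambda)=\sum_{|i|\le d}\lambda^{h+i}H_i,\qquad C(\lambda)=\sum_{|i|\le d}\lambda^{h+i}C_i,$$
$$a(\lambda)=(1,\lambda^{5h},\dots,\lambda^{5h(m-1)})^T,\qquad b(\lambda)=(\lambda^{5h(m-1)},\dots,\lambda^{5h},1)^T .$$
For $\rho>0$, consider
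$$T(\lambda)=\begin{bmatrix}-\rho^2C&0&-I_m&0&0\\0&0&0&-I_N&0\\I_m&0&-\lambda^{2h}I_m&0&-a\\0&I_N&0&-H&0\\0&0&b^T&0&0\end{bmatrix},\qquad E=\begin{bmatrix}V&Y\\X&W\end{bmatrix}.$$
Here $E$ is a constant complex matrix of size $m+N$, and $V$ is $m\times m$. When $E$ is added to a larger matrix, it is added to the leading block.

A vector $(\xi,\zeta,u,v,w)$ lies in the kernel of $T+E$ if and only if
$$\begin{gathered}u=(V-\rho^2C)\xi+Y\zeta,\qquad v=X\xi+W\zeta,\\ \xi=\lambda^{2h}u+aw,\qquad\zeta=Hv,\qquad b^Tu=0.\end{gathered} \tag{5.1}$$
Over $\mathbb C(\lambda)$, elimination gives $u=\Delta\xi$, where
$$\Delta=V+YH(I-WH)^{-1}X-\rho^2C .$$
Thus $T+E$ is singular if and only if
$$b^T\Delta(I-\lambda^{2h}\Delta)^{-1}a\equiv0. \tag{5.2}$$
Both inverses exist, since the inverted matrices equal $I$ at $\lambda=0$. Finally, set
$$r=\rho\sqrt{2m},\qquad\mathcal E=\left\{\rho\begin{bmatrix}0&X_0^*\\X_0&0\end{bmatrix}:X_0\in\mathcal X\right\}.$$

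**Theorem 5.1.** *For all sufficiently small $\rho>0$, the matrices $E$ such that $\|E\|\le r$ and $T+E$ is singular are exactly the elements of $\mathcal E$. They all have norm $r$.*

*Proof.* If $E\in\mathcal E$, then $\|E\|=r$ and $\Delta\equiv0$, so (5.2) holds.

Conversely, assume $\|E\|\le r$ and (5.2). Define
$$R_i=YH_iX-\rho^2C_i,\qquad R(\lambda)=\sum_{|i|\le d}\lambda^{h+i}R_i,$$
$$\sigma^2=\|V\|^2+\|W\|^2+\|Y-X^*\|^2+\sum_{|i|\le d}\|R_i\|^2 .$$
We must show that $\sigma=0$. The estimates below hold for small $\rho$, uniformly on $|\lambda|=1$, with constants depending only on the system (4.2).

The blocks of $E$ and the number $\sigma$ are $O(\rho)$. A Neumann series gives
$$\Delta=V+R+YHWHX+O(\rho^2\sigma^2),$$
where $V+R=O(\sigma)$ and $YHWHX=O(\rho^2\sigma)$. A second Neumann series gives
$$\Delta(I-\lambda^{2h}\Delta)^{-1}=F+O(\rho\sigma^2),\qquad F:=V+R+YHWHX+\lambda^{2h}(V+R)^2. \tag{5.3}$$
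The terms of the matrix polynomial $F$ involve the following powers of $\lambda$.

| Term | Exponents |
|---|---|
| $V$ | $0$ |
| $R$ | $h-d,\dots,h+d$ |
| $YHWHX$ | $h+1,\dots,3h-1$ |
| $\lambda^{2h}V^2$ | $2h$ |
| $\lambda^{2h}(VR+RV)$ | $3h-d,\dots,3h+d$ |
| $\lambda^{2h}R^2$ | $3h+1,\dots,5h-1$ |

Hence $F=\sum_{j<5h}\lambda^jF_j$, with $F_h=R_0$ and $F_{4h}=\sum_iR_iR_{-i}$.

In $b^TFa$, the $(p,p')$ entry of $F$ is multiplied by $\lambda^{5h(m-1-p+p')}$. So, for $0\le j<5h$, the coefficient of $\lambda^{5h(m-1)+j}$ in $b^TFa$ is $\operatorname{tr}F_j$. By (5.2) and (5.3), $b^TFa=O(\rho\sigma^2)$ on the unit circle. Cauchy's estimates yield
$$\operatorname{tr}R_0=O(\rho\sigma^2),\qquad\sum_i\operatorname{tr}(R_iR_{-i})=O(\rho\sigma^2). \tag{5.4}$$

Next,
$$R_i^*-R_{-i}=(X^*-Y)H_i^TY^*+YH_i^T(Y^*-X)=O(\rho\sigma).$$
The second estimate in (5.4) therefore implies $\sum_i\|R_i\|^2=O(\rho\sigma^2)$. Since $\operatorname{tr}R_0=\operatorname{tr}(YX)-m\rho^2$, we obtain
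$$0\ge\|E\|^2-r^2=\|V\|^2+\|W\|^2+\|Y-X^*\|^2+2\operatorname{Re}\operatorname{tr}R_0=\sigma^2(1+O(\rho)).$$
For small $\rho$ this forces $\sigma=0$, that is, $E\in\mathcal E$. ∎

We fix such a $\rho$ for the rest of the section.

### 5.2. Linearization and minimal indices

For fixed $d$, the size of the linearization is proportional to $N$, while its minimal indices are $O(m)$. This is what gives the correct dependence on both $n$ and $\kappa$.

**Lemma 5.2.** *For every $n\ge20hN$ there is a real $n\times n$ pencil $L$ such that $\det(L+E)=\det(T+E)$ for all $E$. If $E\in\mathcal E$ is real, then $L+E\in\mathcal S_n^k(\mathbb R)$ whenever $10hm\le k\le n-1-10hm$.*

*Proof.* A matrix polynomial with $p$ columns and no constant term has the standard realization
$$\sum_{j=1}^g\lambda^jF_j=\lambda\,[F_1\ \cdots\ F_g]\,(I-\lambda K)^{-1}\,[I\ 0\ \cdots\ 0]^T,$$
where $K$ is the block down-shift of size $pg$. Apply this to the five nonconstant blocks of $T-T(0)$, using the transposed formula for $b^T$, and take the direct sum of the shifts. We get
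$$T=T(0)+\lambda G_1(I-\lambda K)^{-1}G_2,\qquad K^{5hm}=0,$$
with real matrices. The size of $K$ is at most $(h+d)(m+N)+12hm\le16hN$. The pencil
$$L=\begin{bmatrix}T(0)&-\lambda G_1\\G_2&I-\lambda K\end{bmatrix}$$
has size at most $20hN$. The determinant identity follows by taking a Schur complement. Append an identity block to reach size $n$.

Let $E\in\mathcal E$ correspond to a real $X_0$. By (5.1), the kernel of $T(\lambda)+E$ is one-dimensional for every $\lambda\in\mathbb C$. The same is then true of $L(\lambda)+E$. So $L+E$ has normal rank $n-1$ and no finite eigenvalues.

Direct substitution shows that $T+E$ has the right and left null vectors
$$x=(a;\ \rho HX_0a;\ 0;\ \rho X_0a;\ 1),\qquad y^T=(b^T,\ \rho b^TX_0^TH,\ 0,\ -\rho b^TX_0^T,\ 1).$$
Both have degree at most $5hm$. They extend to the null vectors $(x;\,-(I-\lambda K)^{-1}G_2x)$ and $(y^T,\ \lambda y^TG_1(I-\lambda K)^{-1})$ of $L+E$, padded with zeros. Hence the right and left minimal indices $k_0,l_0$ of $L+E$ are at most $10hm$.

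Order the real Kronecker form [8, Chapter XII] with the right singular block first, then the Jordan blocks at infinity, and the left singular block last. This form is upper triangular, with zeros in the diagonal positions $k_0+1,\dots,n-l_0$. It therefore lies in $\mathcal S_n^k(\mathbb R)$ for $k_0\le k\le n-1-l_0$. By Lemma 2.3, these sets are invariant under real equivalence. ∎

### 5.3. Removing the structure

We now make the unwanted perturbations expensive, in the spirit of the weighting method for constrained least squares [18]. Put $\kappa_0=6\cdot10^6$.

**Theorem 5.3.** *Let $\kappa\ge\kappa_0$ and $n\ge2\kappa+1$ be integers, and let $\delta>0$. There are an integer*
$$M\ge(n/\kappa)^{\kappa^2/(16\kappa_0^2)},$$
*a real $n\times n$ pencil $P_0$, a number $\tau>0$, and disjoint compact sets $\mathcal N_1,\dots,\mathcal N_M$ of complex pencils, such that the following hold for every complex pencil $P$ sufficiently near $P_0$.*

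1. *Every singular pencil $S$ with $\|P-S\|\le\tau$ lies in some $\mathcal N_j$ and satisfies $\|P-S\|\ge\tau/(1+\delta)$.*
2. *Each $\mathcal N_j$ contains a pencil $S_j$, with $\|P-S_j\|<\tau$, that belongs to $\mathcal S_n^k(\mathbb R)$ for all $\kappa\le k\le n-1-\kappa$.*
3. *The constant coefficients of two pencils in different sets $\mathcal N_j$ differ by a matrix of rank at least three.*

*Proof.* Apply Proposition 4.3 with
$$m=4\lfloor\kappa/\kappa_0\rfloor,\qquad t=\lceil\tfrac18\log_2(n/\kappa)\rceil .$$
Then $h=289$ and $N\le1024n/\kappa_0$, so $20hN\le n$ and $10hm\le\kappa$. Since $m\ge2\kappa/\kappa_0$, the number $M=2^{tm^2/8}$ satisfies the stated bound.

The sets $\mathcal X_j$ split $\mathcal E$ into compact pieces $\mathcal E_j$. Matrices in different pieces differ by a matrix of rank at least four. By compactness, for small $\eta>0$ the closed $\eta$-neighbourhoods of the $\mathcal E_j$ in the space of $n\times n$ pencils satisfy property 3. In particular, they are disjoint.

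Let $L=A+\lambda B$ be given by Lemma 5.2, and set
$$D=I_{m+N}\oplus\epsilon^{-1}I_{n-m-N},\qquad P_\epsilon=D(A+\epsilon^{-1}\lambda B)D .$$
We claim that, for small $\epsilon$, every singular pencil within distance $r+2\epsilon$ of $P_\epsilon$ is within distance $\eta$ of $P_\epsilon+\mathcal E$.

Otherwise, along some sequence $\epsilon\to0$, there are singular pencils $P_\epsilon+E_\epsilon+\lambda F_\epsilon$ whose perturbations converge to a pencil $\Theta\notin\mathcal E$ with $\|\Theta\|\le r$. Multiply on both sides by $D^{-1}$ and replace $\lambda$ by $\epsilon\lambda$. This shows that
$$A+D^{-1}E_\epsilon D^{-1}+\lambda(B+\epsilon D^{-1}F_\epsilon D^{-1})$$
is singular. In the limit, $L+E$ is singular, where $E$ is the leading block of size $m+N$ of the constant coefficient of $\Theta$. Since $\|E\|\le\|\Theta\|\le r$, Theorem 5.1 gives $E\in\mathcal E$ and $\|E\|=r$. All other entries of $\Theta$ must vanish, so $\Theta\in\mathcal E$. This contradiction proves the claim.

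Take $P_0=P_\epsilon$ and $\tau=r+\epsilon$, and let $\mathcal N_j$ be the closed $\eta$-neighbourhood of $P_0+\mathcal E_j$. Suppose that $\|P-P_0\|<\epsilon$. The claim gives the first part of property 1. The second part follows from $\|P-S\|\ge r-\eta-\epsilon$, provided that $\eta$ and then $\epsilon$ are chosen small enough.

For property 2, choose a real $E\in\mathcal E_j$ and put
$$S_j=P_0+E=D(A+E+\epsilon^{-1}\lambda B)D .$$
Then $\|P-S_j\|<\tau$. By Lemmas 5.2 and 2.3, $S_j$ lies in the required sets. ∎

*Proof of Theorem 2.2.* Since $n/\kappa>2$, Proposition 3.1 and transposition give $\mu_{\mathbb F}(n,k)\le(n/\kappa)^{52\kappa^2}$. This is at most $2^{26n^2}$, because $(n/\kappa)^\kappa\le2^n$. A strict local minimizer on $\mathcal S_n(\mathbb F)$ is also one on some $\mathcal S_n^k(\mathbb F)$. Summing over $0\le k\le n-1$ proves the upper bound for $\mu_{\mathbb F}(n)$.

For the lower bounds, suppose first that $\kappa\ge\kappa_0$. Let $\mathcal V$ be $\mathcal S_n^k(\mathbb F)$ or $\mathcal S_n(\mathbb F)$, and consider the disjoint compact sets
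$$\{S\in\mathcal V\cap\mathcal N_j:\|P-S\|\le\tau\} \tag{5.5}$$
for $P=P_0$. By property 1, their boundary points in $\mathcal V$ are at distance exactly $\tau$ from $P$. By property 2, they are wells. Lemma 2.4 shows that both $\mu_{\mathbb F}(n,k)$ and $\mu_{\mathbb F}(n)$ are at least $(n/\kappa)^{\kappa^2/(16\kappa_0^2)}$.

If $\kappa<\kappa_0$, the same bound follows from (2.2), since $n-1\ge n^{1/16}$. Taking $\kappa=\lfloor(n-1)/2\rfloor\ge n/4$ gives the lower bound for $\mu_{\mathbb F}(n)$. Thus $c_1=1/(256\kappa_0^2)$ and $c_2=52$ are admissible. ∎

**Remark 5.4.** Almost every point has a unique nearest point in a given closed set [17, Corollary 1.6]. So, for almost every $P$ near $P_0$, at most one of the wells (5.5) contains a global minimizer. Unlike in Example 2.5, however, all these wells are within a factor $1+\delta$ of the optimum.

## 6. Consequences for the Riemannian method

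Local minimizers of the distance need not give local minimizers of the nonsmooth function $f$ in (2.1), because $f$ can move the zero to another diagonal position. Property 3 shows that this freedom cannot merge our wells.

**Corollary 6.1.** *Let $\kappa,n,P,\tau,M$ be as in Theorem 5.3. Consider $f$ on $U(n)\times U(n)$, or on $SO(n)\times SO(n)$ if $P$ is real. The set $\{f\le\tau^2\}$ is a union of $M$ disjoint compact sets. Each contains a local minimizer of $f$, and these minimizers yield $M$ distinct singular pencils. The same holds for $f_{k+1}$ if $\kappa\le k\le n-1-\kappa$.*

*Proof.* Let $\mathcal K_j$ consist of the pairs $(Q,Z)$ such that, for some $i$, we have $f_i(Q,Z)\le\tau^2$ and $\pi_i(Q,Z)\in\mathcal N_j$. These sets are compact, and their union is $\{f\le\tau^2\}$ by property 1.

For any $i$ and $i'$, the pencil $Q(\pi_i-\pi_{i'})Z$ has at most two nonzero entries. Its constant coefficient has rank at most two. By property 3, the sets $\mathcal K_j$ are disjoint.

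Choose $(Q,Z)$ with $S_j\in\mathcal L_{k+1}(Q,Z)$, where $\kappa\le k\le n-1-\kappa$. Changing signs, we may assume that $Q,Z\in SO(n)$. The segment from $S_j$ to $\pi_{k+1}(Q,Z)$ consists of singular pencils at distance less than $\tau$ from $P$. It therefore stays in $\mathcal N_j$. Thus $(Q,Z)\in\mathcal K_j$ and $f(Q,Z)<\tau^2$.

Every point sufficiently close to $\mathcal K_j$ either lies in it or has $f>\tau^2$. So a minimizer of $f$ on $\mathcal K_j$ is a local minimizer on the whole manifold, and its singular pencil lies in $\mathcal N_j$. For $f_{k+1}$, use only $i=k+1$. ∎

The wells also restrict every other formulation that retains the local minimizers.

**Corollary 6.2.** *Let $\kappa,n,P,M$ be as in Theorem 5.3, with $P$ over $\mathbb F$. Let $\mathcal V$ be $\mathcal S_n(\mathbb F)$, or $\mathcal S_n^k(\mathbb F)$ with $\kappa\le k\le n-1-\kappa$. Let $\mathcal M\subseteq\mathbb R^v$ be defined by polynomial equations of degree at most $p$, where $p\ge2$, and let $g$ be a polynomial of degree at most $p$. Suppose that a continuous map $\pi:\mathcal M\to\mathcal V$ satisfies:*

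1. *$\|P-\pi(z)\|^2\le g(z)$ for all $z\in\mathcal M$;*
2. *every local minimizer of the distance on $\mathcal V$ equals $\pi(z)$ for some $z$ at which equality holds.*

*Then $(2p)^{v+1}\ge M$. In particular, for $\kappa=\lfloor(n-1)/2\rfloor$, we have $v+1\ge c_1n^2/\log_2(2p)$.*

*Proof.* Consider the algebraic set $\{(z,y)\in\mathcal M\times\mathbb R:g(z)+y^2=\tau^2\}$. The map $(z,y)\mapsto\pi(z)$ sends it into $\bigcup_j\mathcal N_j$. The image meets every $\mathcal N_j$, because each well (5.5) contains a local minimizer. So the set has at least $M$ connected components. By Milnor's theorem [14], a subset of $\mathbb R^{v+1}$ defined by equations of degree at most $p$ has at most $p(2p-1)^v$ components. ∎

The function $f_{k+1}$ on $U(n)\times U(n)$ satisfies these hypotheses with $v=4n^2$ and $p=4$. For $k$ near $n/2$, its number of variables is therefore optimal in this class up to a constant factor, if the degree is bounded. Allowing the degree to grow polynomially in $n$ can save at most a logarithmic factor. Milnor's theorem also shows that every sublevel set of $f$ has at most $4n\cdot7^{4n^2}$ components, so the exponent $n^2$ obtained from Corollary 6.1 is best possible.

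## 7. Conclusion

We have determined, up to constants in the exponents, the worst-case number of strict local minimizers of the nearest singular pencil problem, both with and without a prescribed minimal index. For a fixed index the number is polynomial in $n$. For the full problem it is exponential in the number of entries of the pencil, and the Schur reformulation inherits this growth.

Our constant $c_1$ is extremely small, and the pencils in Theorem 5.3 involve generic choices and widely different scales. At practical sizes, Example 2.5 gives the better lower bound and is the more useful test problem. It remains open to find the best constants, and to determine the typical number of local minimizers for the random pencils tested in [6].
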